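# A short convergence proof for componentwise fractional programming

Claude

*Autonomous unpublished manuscript*

Keywords: fractional programming, componentwise programming, Dinkelbach's algorithm, block coordinate ascent, resource allocation.

A new proof is given of Mjelde's theorem that the componentwise Dinkelbach algorithm converges in value to the optimum. The problem is to maximize the ratio of a non-negative concave function to a positive convex function, both differentiable, over a compact product of convex sets. One cycle of the algorithm is compared with a short step towards an optimal solution, and the comparison is a single telescoping sum. No limit points are needed when the gradients are continuous, which is automatic if concavity, convexity and differentiability hold on an open convex set containing the feasible region. If these properties are assumed on the feasible region alone, the same sum is applied to a limiting cycle. For Lipschitz gradients the sum also bounds the error after $p$ cycles by a constant divided by $p$, and the constant is made explicit for a resource allocation problem.

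## 1. Introduction

The subject of this note is the fractional program

$$R:\quad \text{Maximize } z=f(x)/g(x)$$

over the $J\times K$ matrices $x$ whose rows satisfy

$$x_j\in X_j=\{x_j\ge 0:\ H_j(x_j)\le h_j\},\qquad j=1,\dots,J. \tag{1}$$

The assumptions are those of Mjelde (1983). The functions $H_j$ are convex, and the feasible region $X=X_1\times\dots\times X_J$ is non-empty and compact. The function $f$ is concave, $g$ is convex, both are differentiable, and $f\ge0$ and $g>0$ on $X$. An optimal solution is written $\bar x$ and the optimal value $\bar z$.

Dinkelbach (1967) solves such problems by maximizing $f-qg$ over $X$ and resetting $q$ to the ratio attained. In Mjelde's algorithm each maximization runs over one row only, the rows being taken cyclically, and $q$ is reset after every row. His main theorem states that the values of $q$ tend to $\bar z$.

Mjelde's proof extends one of Oettli (1974). It extracts a convergent subsequence of cycles and carries the optimality of each row over to a limiting problem. It then proves by induction on $j$ that the limit is jointly optimal in the first $j$ rows. Each inductive step uses the fact that, for a differentiable concave function, optimality in two groups of variables separately implies joint optimality.

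The case $g\equiv1$ is block coordinate ascent. The proofs of Grippo and Sciandrone (2000) and Tseng (2001) for this method also proceed through limit points, block by block. Hong, Wang, Razaviyayn and Luo (2017) and Chewi (2026) obtain rates without limit points, but they assume a Lipschitz gradient and have to bound the change of the gradient during a cycle. For ratios, Yuan (2022) analyses coordinate steps with a proximal term, and Günther, Orzan and Precup (2024) prove convergence to partial minimizers for two blocks.

The purpose here is to prove Mjelde's theorem more directly. Let $w$ be the point reached from the start of a cycle by a step of relative length $t$ towards $\bar x$. As the cycle proceeds, overwrite the rows of $w$ by the rows that the algorithm computes. Each replacement loses only $o(t)$, and the last one produces the end point of the cycle. A cycle therefore cannot stall while a step towards $\bar x$ gains an amount of order $t$. This argument needs no joint optimality in groups of rows, no Lipschitz condition, and no proof that successive iterates or their gradients draw together.

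The ingredients have precedents. The comparison point $w$ is familiar from the analysis of the method of Frank and Wolfe (1956), and changing one block at a time is a common telescoping device. Closest in spirit is Li and Sun (2026, Lemma 3.1). They overwrite coordinates of a comparison point in order to compare a randomly permuted sweep of gradient steps with a proximal step, in expectation and without constraints. For quadratic and composite quadratic objectives, related descriptions of a whole sweep are given by Xu and Zikatanov (2002) and Park (2026). To my knowledge the argument below is new as a proof of the convergence theorem.

Section 2 contains the complete proof. Section 3 derives an error bound from it for resource allocation.

## 2. The algorithm and its convergence

Write $F_n=f-q_ng$. The algorithm runs as follows.

**Step 1.** Choose $x^0\in X$, and put $q_1=f(x^0)/g(x^0)$ and $n=1$.

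**Step 2.** Let $j\in\{1,\dots,J\}$ satisfy $j\equiv n \pmod J$. Obtain $x^n$ from $x^{n-1}$ by maximizing $F_n$ over row $j$, subject to (1), with the other rows fixed. Any maximizer may be taken. Put $q_{n+1}=f(x^n)/g(x^n)$.

**Step 3.** Increase $n$ by one and return to Step 2.

The definition of the parameters can be written

$$F_{n+1}(x^n)=0,\qquad n=0,1,2,\dots \tag{2}$$

A *cycle* consists of the iterations $m+1,\dots,m+J$, where $m$ is a multiple of $J$. The following observation is Mjelde's, and its proof is included for completeness.

**Lemma 1.** *For every $n\ge1$, $\;0\le q_n\le q_{n+1}\le\bar z$.*

*Proof.* Each $q_n$ is a value of $f/g$ on $X$, so it lies in $[0,\bar z]$. Step 2 and (2) give $F_n(x^n)\ge F_n(x^{n-1})=0$, which says that $q_{n+1}\ge q_n$. ∎

Consequently $q^*=\lim q_n$ exists, and $q^*\le\bar z$.

The assumptions on $f$ and $g$ are first taken in their usual sense, as holding on an open convex set containing $X$. The Remark after the proof covers functions given on $X$ alone. One textbook fact is used: a differentiable convex function on an open convex set has a continuous gradient (Rockafellar 1970, Corollary 25.5.1).

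Let $D$ be the Euclidean diameter of $X$, let $G=\max_X g$, and put

$$e(t)=tD\,\max\bigl\{\,|\nabla f(x)-\nabla f(y)|+\bar z\,|\nabla g(x)-\nabla g(y)| \;:\; x,y\in X,\ |x-y|\le tD\,\bigr\}.$$

The gradients are uniformly continuous on $X$, so $e(t)/t\to0$ as $t\to0$. Since $0\le q_n\le\bar z$, the mean value theorem gives, for every $n$,

$$F_n(x)+\nabla F_n(x)\cdot(y-x)\le F_n(y)+e(t)\qquad (x,y\in X,\ |y-x|\le tD). \tag{3}$$

**Theorem** (Mjelde 1983). *Under the assumptions of Section 1, for every $x^0\in X$ and every choice of maximizers in Step 2,*

$$\lim_{n\to\infty}q_n=\bar z .$$

*Proof.* Fix $t\in(0,1]$ and a multiple $m$ of $J$, and put $w=(1-t)x^m+t\bar x$. For $n=m+j$ with $0\le j\le J$, define the feasible point

$$u^n=(x^n_1,\dots,x^n_j,\;w_{j+1},\dots,w_J).$$

Thus $u^m=w$ and $u^{m+J}=x^{m+J}$. The rows of $x^n$ after row $j$ are still those of $x^m$, so $|u^n-x^n|\le|w-x^m|\le tD$.

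Let $j\ge1$. The matrix $u^{n-1}-u^n$ vanishes outside row $j$, where it equals $w_j-x^n_j$. Since $x^n_j$ maximizes $F_n$ over the convex set $X_j$, which contains $w_j$,

$$\nabla F_n(x^n)\cdot(u^{n-1}-u^n)\le0. \tag{4}$$

The function $F_n$ is concave because $q_n\ge0$. Using in turn concavity, (4), (3) and the identity $F_n-F_{n+1}=(q_{n+1}-q_n)g$, we obtain

$$
\begin{aligned}
F_n(u^{n-1})&\le F_n(x^n)+\nabla F_n(x^n)\cdot(u^{n-1}-x^n)\\
&\le F_n(x^n)+\nabla F_n(x^n)\cdot(u^{n}-x^n)\\
&\le F_n(u^n)+e(t)\\
&\le F_{n+1}(u^n)+G\,(q_{n+1}-q_n)+e(t).
\end{aligned}
$$

Summed over the cycle, these inequalities telescope. The last term $F_{m+J+1}(x^{m+J})$ is zero by (2). The first term $F_{m+1}(w)$ is at least $tF_{m+1}(\bar x)=t\,g(\bar x)(\bar z-q_{m+1})$, by concavity and (2). Hence

$$t\,g(\bar x)\,(\bar z-q_{m+1})\le G\,(q_{m+J+1}-q_{m+1})+J\,e(t). \tag{5}$$

Letting $m\to\infty$ gives $g(\bar x)(\bar z-q^*)\le J\,e(t)/t$. Letting $t\to0$ gives $q^*=\bar z$. ∎

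**Remark** (functions given on $X$ alone). Suppose that $f$ and $g$ are concave and convex only on $X$, and differentiable at each point of $X$ relative to $X$. No continuity of the gradients is now assumed.

Choose a sequence of cycles along which $x^{m+j}\to y^j$ for $j=0,\dots,J$, and put $F=f-q^*g$. Since $f$ and $g$ are continuous, the limit of (2) gives $F(y^j)=0$. The limit of Step 2 shows that, for $j\ge1$, $y^j$ arises from $y^{j-1}$ by maximizing $F$ over row $j$. So $y^0,\dots,y^J$ is itself a cycle of the algorithm, in which the parameter stays equal to $q^*$.

For this cycle the proof needs (3) only for $F$ and only at the points $x=y^1,\dots,y^J$. There it holds with some $e(t)=o(t)$ by the definition of differentiability. Inequality (5) then reads $t\,g(\bar x)(\bar z-q^*)\le J\,e(t)$, and again $q^*=\bar z$.

## 3. Application to the allocation of resources

The proof of the Theorem is now complete. Under an additional assumption, (5) also gives a rate.

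**Corollary.** *Assume in addition that $\nabla f$ and $\nabla g$ are Lipschitz on $X$, with constants $L_f$ and $L_g$. Put $L=L_f+\bar zL_g$ and $\gamma=g(\bar x)$. Then after $p\ge1$ cycles*

$$\bar z-q_{pJ+1}\le\frac{4G\,(JLD^2+\gamma\bar z)}{\gamma^2\,p}. \tag{6}$$

*Proof.* Put $\delta_i=\bar z-q_{iJ+1}$ and $M=JLD^2+\gamma\bar z$. We may suppose that $\delta_p>0$, so that $\bar z\ge\delta_0\ge\dots\ge\delta_p>0$ and $M>0$. Estimate (3) holds with $e(t)=LD^2t^2$. For $0\le i<p$, apply (5) with $m=iJ$ and $t=\gamma\delta_i/(2M)\le1$:

$$G(\delta_i-\delta_{i+1})\ge t\gamma\delta_i-Mt^2=\frac{\gamma^2\delta_i^2}{4M}\ge\frac{\gamma^2\delta_i\delta_{i+1}}{4M}.$$

Thus $1/\delta_{i+1}-1/\delta_i\ge\gamma^2/(4GM)$, and summation over $i$ gives (6). ∎

In the allocation problem of Mjelde (1978, 1983), $x_{jk}$ is the amount of resource $j$ given to activity $k$. The constraints are $x\ge0$ and $\sum_kx_{jk}\le h_j$, and

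$$f(x)=\sum_k r_k\Bigl(\sum_j\alpha_{jk}x_{jk}\Bigr),\qquad g(x)=\beta_0+\sum_{j,k}\beta_{jk}x_{jk}.$$

Here $\alpha_{jk},\beta_{jk}\ge0$ and $\beta_0,h_j>0$. Each return $r_k$ is concave, increasing and differentiable, with $r_k(0)=0$. Mjelde carries out Step 2 by an extension of the method of Luss and Gupta (1975). The Theorem applies to this problem as it stands.

Suppose further that $r_k'$ has Lipschitz constant $\lambda_k$ on $[0,\sum_j\alpha_{jk}h_j]$. For example, $\lambda_k=a_kb_k^2$ serves both for $a_k(1-e^{-b_k\xi})$ and for $a_k\ln(1+b_k\xi)$, where $a_k,b_k>0$. Column $k$ of $\nabla f$ depends only on column $k$ of $x$, and $\nabla g$ is constant. One may therefore take

$$L=\max_k\lambda_k\sum_j\alpha_{jk}^2,\qquad G=\beta_0+\sum_jh_j\max_k\beta_{jk}.$$

Moreover $D^2\le2\sum_jh_j^2$ and $\gamma\ge\beta_0$, while $\gamma\bar z=f(\bar x)\le\rho$ with $\rho=\sum_kr_k\bigl(\sum_j\alpha_{jk}h_j\bigr)$. Hence (6) gives

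$$\bar z-q_{pJ+1}\le\frac{4G}{\beta_0^2\,p}\Bigl(2JL\sum_jh_j^2+\rho\Bigr).$$

The right-hand side involves only the data of the problem. A number of cycles sufficient for a prescribed accuracy can thus be fixed in advance.

## 4. Concluding remarks

The functions $H_j$ enter the proof only through the convexity and compactness of the sets $X_j$. In particular, Mjelde's problem with several planning periods is covered by treating each pair of a resource and a period as one row.

Inequality (5) concerns a single cycle, and the numbering of the rows plays no part in it. The Theorem and the Corollary therefore remain valid if the order changes from cycle to cycle, provided that each cycle visits every row once. In the Remark one then chooses the sequence of cycles so that they all have the same order.
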